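# A Sharp Memory Threshold for Compressing Piecewise i.i.d. Sources from Substring Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a piecewise i.i.d. source can be compressed by a code whose length depends only on the first $k$ symbols of the data and its $(k+1)$-gram counts. Such codes include the order-$k$ Krichevsky-Trofimov ($k$-KT) estimator and every Bayesian mixture of time-homogeneous order-$k$ Markov chains. Take a fixed number of pieces of length $n$, with fixed, strictly positive distributions that are not all equal, and let $k\sim c\log n$. We find an explicit **threshold** $c^*$. For $c<c^*$, the best redundancy is $n^{\gamma(c)+o(1)}$ for an explicit $\gamma(c)>0$, even if the code is designed for the source. For $c>c^*$, one universal code of this kind has expected redundancy $O(\log n)$. For these sources and $k=o(\log n)$, the $k$-KT estimator is optimal in the class up to polylogarithmic factors. If the distributions may instead be chosen adversarially from the whole simplex, the minimax redundancy of the class is $\Theta(n/k+\log n)$.

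## 1 Introduction

When unrelated files are concatenated and given to a Markov compressor, the compressor pools the statistics of all of them. It records how often each symbol follows each context, but not where this happened. Vellambi, Cameron and Hutter [1] showed that this loss is asymptotically harmless for $m$ i.i.d. pieces of length $n$: the $k$-KT estimator has redundancy $o(n)$ almost surely if $k\to\infty$ and $k=o(\log n)$. They asked whether the convergence is uniform over sources, and whether it holds for all individual sequences.

Codes that model the boundaries have far better guarantees. The KT estimator [2] pays $\frac{d-1}{2}\log n$ for one piece over $d$ letters. Merhav [3] showed that each unknown boundary costs a further $\log n$, and efficient schemes followed [4, 5, 6]. It is therefore natural to ask how close the pooling approach can come to this rate, given a better estimator, a better prior or a longer memory.

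Two other lines of work are relevant. Merhav and Feder [7] showed that Markov machines with long memory nearly match any fixed finite-state machine on individual sequences; see also the averaging over restarts in [8]. Separately, the strings with given substring counts have been studied in connection with DNA sequencing. They correspond to Eulerian trails and are related by exchanges at interlaced repeats [9, 10]. An i.i.d. string is determined by its counts once $k$ exceeds about $2\log n/H_2$, where $H_2$ is the Rényi entropy of order two [11, 12]. For two different sources, Arratia and Waterman [13] found the length of the longest common substring, and Jacquet and Szpankowski [14] studied the number of common substrings. These works on substrings do not consider redundancy.

We determine the limits of the pooling approach by treating all codes whose length is a function of the first $k$ symbols and the $(k+1)$-gram counts. For a fixed source and $k=O(\log n)$, the best redundancy is, up to polylogarithmic factors and terms, the number of $k$-gram occurrences that unlike pieces have in common. For strictly positive distributions, the expected redundancy falls from a power of $n$ to $O(\log n)$ at the Arratia-Waterman length. This can happen well before the counts determine the string. We also answer both questions of [1] affirmatively, at a rate that no code in the class improves by more than a constant factor.

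Section 2 defines the codes and the quantities involved. Section 3 states and proves the main results and ends with remarks. The lemmas used there are proved in Section 4.

## 2 Notation and Problem Setup

Logarithms are natural. The alphabet $\mathcal A$ has $d\ge2$ letters, $\Delta_d$ is the set of distributions on it, and $p_\theta$ is the i.i.d. law with marginal $\theta$. The *type* of a string is its empirical distribution. The integers $d$ and $m\ge2$ are fixed, and $N=mn$.

The data $X=X_{1:N}$ consists of $m$ independent pieces of length $n$. Piece $\ell$ has law $p_{\theta_\ell}$, and $p$ denotes the law of $X$. A *code* is a nonnegative function $Q$ on $\mathcal A^N$ with sum at most one. Its redundancy is $\rho_Q(x)=\log(p(x)/Q(x))$.

### 2.1 Count Codes

**Definition 1.** Let $1\le k<N$. Strings $x,y\in\mathcal A^N$ are *equivalent* if $x_{1:k}=y_{1:k}$ and every word of length $k+1$ occurs equally often in both. The class of $x$ is $[x]$. A **count code of order $k$** is a code that is constant on each class. ∎

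This is the finite-length, order-$k$ form of partial exchangeability [15]. Examples are the $k$-KT distribution, context-tree weighting of depth at most $k$ [16], and normalized maximum likelihood for order-$k$ chains. So is every mixture of time-homogeneous order-$k$ chains, with any prior and any initial laws.

Recall that the $k$-KT distribution assigns probability $d^{-k}$ to the first $k$ symbols and uses a separate KT estimator in each context. For every nonempty string $y$ and every $\theta$, the KT estimator satisfies [1, Thm. 1]

$$\log\frac{p_\theta(y)}{P_{KT}(y)}\le\frac{d-1}{2}\log|y|+\log d. \tag{1}$$

**Definition 2.** Let $\mathcal P_r$ be the set of partitions of $\{1,\dots,N\}$ into $r+1$ intervals, and put

$$M(x)=\sum_{r=0}^{N-1}\frac{2^{-r-1}}{|\mathcal P_r|}\sum_{\mathcal I\in\mathcal P_r}\prod_{I\in\mathcal I}P_{KT}(x_I),\qquad \overline M_k(x)=\frac1{|[x]|}\sum_{y\in[x]}M(y).\quad ∎$$

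The code $M$ is a mixture over boundaries in the manner of [3, 4]. Its class average $\overline M_k$ is a count code of order $k$ that does not depend on the source.

A *parameter path* is a sequence $\vartheta\in(\Delta_d)^N$, with likelihood $p_\vartheta(x)=\prod_t\vartheta_t(x_t)$. It *changes* at $t$ if $\vartheta_t\ne\vartheta_{t+1}$. For a path with $r$ changes, (1) gives

$$\log\frac{p_\vartheta(x)}{M(x)}\le(r+1)\Big(\frac{d-1}2\log N+\log 2d\Big)+r\log N. \tag{2}$$

### 2.2 Rearrangements

For $k\le t\le N$, the *window* at time $t$ is $v_t=x_{t-k+1:t}$. The time $t$ is *inner* if this window lies in one piece, and *mixed* otherwise. Let $\sigma$ be the cyclic permutation $k\mapsto k+1\mapsto\dots\mapsto N\mapsto k$. Permutations are composed from right to left.

**Definition 3.** A permutation $\pi$ of $\{k,\dots,N\}$ is *admissible* for $x$ if $v_{\pi(t)}=v_t$ for all $t$ and $\sigma\pi$ is a single cycle. The *rearrangement* $x^\pi$ consists of $x_{1:k}$ followed by the symbols at positions $(\sigma\pi)^i(k)$, for $i=1,\dots,N-k$. ∎

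By Lemma 1, the rearrangements of $x$ are exactly the strings in $[x]$. We use one standard fact repeatedly. Multiplying a permutation by a transposition $(a\ b)$ merges two cycles if $a,b$ lie in different cycles, and splits their cycle otherwise.

### 2.3 Problem Statement

We seek the least redundancy of a count code of order $k$. The answer involves the **overlap**

$$\Phi=\max_{\theta_\ell\ne\theta_{\ell'}}\ \sum_{s\in\mathcal A^k}\min\big\{np_{\theta_\ell}(s),\ np_{\theta_{\ell'}}(s),\ n^2p_{\theta_\ell}(s)p_{\theta_{\ell'}}(s)\big\}. \tag{3}$$

Let $T$ be the closed triangle with vertices $(1,0)$, $(0,1)$ and $(1,1)$. For strictly positive parameters, put $\psi_{\ell,\ell'}(\alpha,\beta)=-\log\sum_a\theta_\ell(a)^\alpha\theta_{\ell'}(a)^\beta$, which is nonnegative on $T$. With $1/0=\infty$, define

$$\gamma(c)=\max_{\theta_\ell\ne\theta_{\ell'}}\min_{(\alpha,\beta)\in T}\big[\alpha+\beta-c\,\psi_{\ell,\ell'}(\alpha,\beta)\big],\qquad c^*=\max_{\theta_\ell\ne\theta_{\ell'}}\min_{(\alpha,\beta)\in T}\frac{\alpha+\beta}{\psi_{\ell,\ell'}(\alpha,\beta)}. \tag{4}$$

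Then $0<c^*<\infty$. Moreover $\gamma(c)>0$ for $c<c^*$, and $\gamma(c)<0$ for $c>c^*$.

## 3 Main Results

**Theorem 1 (Redundancy and overlap).** *Fix a source whose parameters are not all equal, and let $1\le k=k_n=O(\log n)$. There are constants $C_1,C_2>0$ such that, for large $n$, each bound below holds with probability $1-O(n^{-2})$ and also in expectation.*

*(a) If $\Phi\ge\log^9n$, then for any count code $Q$ of order $k$, which may depend on the source,*
$$\rho_Q(X)\ge C_1\Phi/\log^5n.$$

*(b) $\rho_{\overline M_k}(X)\le C_2(\Phi+\log n)\log^2n$.*

*(c) $\rho_{k\text{-}KT}(X)\le C_2(\Phi+d^k+\log n)\log^2n$.*

**Theorem 2 (Threshold).** *Fix strictly positive parameters that are not all equal, and let $k\ge1$ satisfy $k/\log n\to c<\infty$.*

*(a) If $c<c^*$, every sequence of count codes of order $k$ has redundancy at least $n^{\gamma(c)-o(1)}$, almost surely and in expectation. The code $\overline M_k$ attains $n^{\gamma(c)+o(1)}$ in both senses. So does $k$-KT when $c\log d\le\gamma(c)$.*

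*(b) If $c>c^*$, then $\mathbb E\rho_{\overline M_k}(X)=O(\log n)$. For $m=2$, it is at most $d\log n+O(1)$.*

The rate $d\log n$ is Merhav's rate [3] for two pieces with an unknown boundary.

**Theorem 3 (Uniform redundancy).** *Uniformly over $1\le k<N$, with $Q$ ranging over count codes of order $k$ and the parameters over $(\Delta_d)^m$, both*

$$\inf_Q\sup_{\theta_1,\dots,\theta_m}\mathbb E\rho_Q(X)\qquad\text{and}\qquad\inf_Q\sup_{\theta_1,\dots,\theta_m}\max_x\rho_Q(x)$$

*are $\Theta(n/k+\log n)$. The $k$-KT distribution attains this order when $d^k\le N/\log^2N$.*

The idea behind Theorem 1 is as follows. If a word of length $k$ occurs in two pieces, a reader of the string can jump between the two occurrences without affecting any count. Many such jumps produce a string that alternates between the two sources. The source is very unlikely to emit this string, yet a count code must give it the same probability as the original. We show that many sets of jumps yield a complete string, and that each resulting string has few origins. In the other direction, each shared occurrence enlarges the class by at most a polynomial factor.

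**Proof of Theorem 1.** (a) Fix two pieces attaining the maximum in (3), with parameters $\theta,\theta'$. Let $W=\lceil C_0\log n\rceil$, where $C_0$ is large enough that $W\ge k$ and, by Hoeffding's inequality, the following holds with probability $1-O(n^{-2})$:

> (T) Every $W$ consecutive symbols inside a piece have a type strictly nearer to that piece's parameter than to any other value among $\theta_1,\dots,\theta_m$.

Put

$$\nu=\Big\lfloor\frac n{4W}\Big\rfloor-1,\qquad S=\Big\lfloor\frac{\nu^2\Phi}{16n^2}\Big\rfloor,\qquad\mu=\lceil\log n\rceil,$$

and let $w$ be the largest even integer such that

$$S\ge9e\mu(41W)^2w. \tag{5}$$

Then $S=\Theta(\Phi/\log^2n)$ and $w=\Theta(\Phi/\log^5n)$. Since $\log^9n\le\Phi\le n$, for large $n$ we have $m\le w\le S\le\nu$ and $w^2\ge4S$.

In each of the two pieces, the positions at offsets $4W,8W,\dots,4W\nu$ are called *sites*. Divide the sites of each piece into $w$ *cells* of consecutive sites, with at most $2\nu/w$ sites per cell.

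To tell apart the occurrences of a frequent word, attach to every position $t$ an independent label $U_t$, uniform on $\{1,\dots,n!\}$. Let

$$\Lambda_s=\max\big\{1,\lceil n\min(p_\theta(s),p_{\theta'}(s))\rceil\big\}.$$

This number divides $n!$. The *key* at time $t$ is $(v_t,\ U_t\bmod\Lambda_{v_t})$. A *chord* is a pair of sites, one in each of the two pieces, with the same key. A *chord system* is a set of $S$ chords with distinct keys, at most $\mu$ of which join any given pair of cells.

Let $\mathcal E$ be the set of labelled strings $(x,u)$ that satisfy (T) and have a chord system. Fix one system for each such string. By Lemma 2, $\mathbb P[(X,U)\in\mathcal E]=1-O(n^{-2})$. We show that $\mathcal E$ has small mass under $\widetilde Q(x,u)=Q(x)(n!)^{-N}$.

For a subset $J$ of the system, let $\pi_J$ exchange the two ends of each chord in $J$. Call $J$ *good* if $\pi_J$ is admissible. By Lemma 3, there are at least $(S/(9\mu w))^w$ good sets of size $w$. Each gives a labelled string $(y,u')$, where $y=x^{\pi_J}$ and the labels move with their symbols. By Lemma 1, $\widetilde Q(y,u')=\widetilde Q(x,u)$, and every symbol keeps its key.

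We now bound the number of triples $(x,u,J)$ that give a fixed $(y,u')$. Mark the $2w$ positions of $y$ occupied by the ends of the chords of $J$. Together with $(y,u')$, the marks determine the triple. Indeed, their keys pair them up, and exchanging these pairs again restores the original order, since $\sigma\pi_J\pi_J=\sigma$.

To locate the marks, cut $y$ into blocks of length $W$, ignoring any remainder. Assign to each block the parameter nearest to its type, with a fixed rule for ties. Call the boundary between two blocks a *jump* if their assignments differ.

The string $y$ is a concatenation of at most $2w+m$ intervals of $x$, each inside one piece. By (T), a jump requires a seam between these intervals to lie within the two blocks concerned. Hence there are at most $2(2w+m)\le6w$ jumps.

The $4W$ symbols ending at a mark form an interval of one of our two pieces, and the next $4W$ symbols form an interval of the other. By (T) again, every mark is within distance $2W$ of a jump. The marks therefore lie among at most $30wW$ positions determined by $y$, and the number of triples is at most

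$$\binom{30wW}{2w}\le(41W)^{2w}.$$

Summing $\widetilde Q$ over all triples gives $(S/(9\mu w))^w\,\widetilde Q(\mathcal E)\le(41W)^{2w}$. By (5), $\widetilde Q(\mathcal E)\le e^{-w}$. Consequently

$$\mathbb P[\rho_Q(X)\le w/2]\le\mathbb P[(X,U)\notin\mathcal E]+e^{w/2}\widetilde Q(\mathcal E)=O(n^{-2}).$$

The negative part of $\rho_Q(X)$ is at most $e^{-\rho_Q(X)}$, whose mean is at most one. This gives the bound in expectation too.

(b), (c) Let $\vartheta$ be the true parameter path. Form a set $Z$ of times as follows. Include all mixed times. For each pair of pieces with different parameters and each $s\in\mathcal A^k$, include the inner occurrences of $s$ in whichever piece has fewer, breaking ties arbitrarily. Outside $Z$, equal windows have equal parameters.

By Lemma 5, $|Z|=O(k(\Phi+\log n))$ with probability $1-O(n^{-3})$. Lemma 4 then gives both bounds. Both redundancies are always $O(N\log N)$, so the bounds also hold in expectation. ∎

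**Proof of Theorem 2.** By Lemma 6, $\Phi=n^{\gamma(c)+o(1)}$. Part (a) follows from Theorem 1 and the Borel-Cantelli lemma.

For (b), the only remaining difficulty lies at the mixed times. Write $L_\theta(\tau)=-\sum_a\tau(a)\log\theta(a)$. Fix $0<\eta<-\gamma(c)/2$, and for each parameter value $\theta$ of the source let

$$R_\theta=\{\tau\in\Delta_d:\ cL_\theta(\tau)\le1+\eta\}.$$

A common point of two such sets would give $\gamma(c)\ge-2\eta$ by (7) below. These compact sets are thus disjoint, and the nonempty ones are a positive distance apart.

For some $\epsilon>0$, the following hold with probability $1-O(n^{-\epsilon})$.

1. No word occurs at inner times of two pieces with different parameters. The failure probability is at most $m^2\Phi$, by the first assertion of Lemma 5.
2. A window at a mixed time equals no window at another mixed time, and no window overlapping it. There are $O(k^2)$ such pairs. Each agrees with probability at most $(\max_{\ell,a}\theta_\ell(a))^k$, since every symbol of the later window must equal a specified earlier symbol.
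3. If a window at a mixed time also occurs at an inner time of piece $\ell$, its type is in $R_{\theta_\ell}$. Indeed, given a window $v$ with type outside $R_{\theta_\ell}$, a disjoint occurrence in that piece has probability at most $np_{\theta_\ell}(v)\le n^{-\eta+o(1)}$.

Assume these events. Let $\vartheta_t$ be the true parameter at every position that is not a mixed time. At a mixed time, put $\vartheta_t=\theta$ if the type of $v_t$ lies in $R_\theta$, and put $\vartheta_t=\vartheta_{t-1}$ if it lies in none of these sets.

Window types move by $O(1/k)$ per step, and each run of mixed times has length less than $k$. Thus $\vartheta$ has $O(1)$ changes. By events 1–3, equal windows have equal values of $\vartheta$, so Lemma 4 applies with $Z$ empty. Positivity gives $\log(p(X)/p_\vartheta(X))=O(k)$. Hence $\rho_{\overline M_k}(X)\le O(\log n)$.

Now let $m=2$, and put $\tau_u=(1-u)\theta_1+u\theta_2$. The affine function $L_{\theta_1}(\tau_u)-L_{\theta_2}(\tau_u)$ is negative at $u=0$ and positive at $u=1$. Let $u^*$ be its zero. For $u\le u^*$, membership of $\tau_u$ in $R_{\theta_2}$ would imply membership in $R_{\theta_1}$, so $\tau_u\notin R_{\theta_2}$. Likewise $\tau_u\notin R_{\theta_1}$ for $u\ge u^*$.

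Put $t^*=n+\lfloor u^*k\rfloor$. The type of $v_{n+i}$ has mean $\tau_{i/k}$. By compactness and Hoeffding's inequality, after decreasing $\epsilon$ we may also assume that the types at mixed times $t\le t^*$ avoid $R_{\theta_2}$, and that those at mixed times $t\ge t^*$ avoid $R_{\theta_1}$.

By events 1–3, every admissible $\pi$ then fixes $t^*$ and preserves the sets of earlier and later times. So the first $t^*$ symbols of $X^\pi$ are a permutation of those of $X$, and they end in the same window. That window covers positions $n+1,\dots,t^*$. Every $y\in[X]$ therefore has the same letter counts as $X$ in each piece, and $p(y)=p(X)$. Now (2) with $r=1$ gives $\rho_{\overline M_k}(X)\le d\log n+O(1)$.

In both cases, the exceptional event contributes $O(n^{-\epsilon}\log^3n+n^{-2}N\log N)=o(1)$ to the mean, by Theorem 1(b). ∎

**Proof of Theorem 3.** A lower bound of order $\log n$ holds for all codes, already on i.i.d. sources [2]. It remains to prove a lower bound of order $n/k$ for $k\le n/2$.

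Call two of the letters $0$ and $1$. Let the first piece be all zeros. Let every other symbol be $1$ with probability $1/(2k)$, and $0$ otherwise. For $x$ in the support, let $j(x)$ be the number of maximal runs of at least $k$ zeros, excluding the initial run. Shorten all $j+1$ such runs to length $k$, and let $E$ be the number of zeros removed.

Redistributing these zeros among the $j+1$ runs gives $\binom{E+j}{j}$ equivalent strings. Different shortened strings give disjoint families. Since $E+j\le N$, the fraction of a family that begins with $n$ zeros is

$$\binom{E-(n-k)+j}{j}\Big/\binom{E+j}{j}=\prod_{i=1}^j\Big(1-\frac{n-k}{E+i}\Big)\le e^{-j/(2m)}.$$

Thus $\sum_{x:p(x)>0}Q(x)e^{j(x)/(2m)}\le1$ for every count code. Jensen's inequality gives $\mathbb E\rho_Q(X)\ge\mathbb Ej(X)/(2m)$. Counting occurrences of $10^k$ in the second piece gives

$$\mathbb Ej(X)\ge\frac{n-k}{2k}\Big(1-\frac1{2k}\Big)^k\ge\frac n{8k}.$$

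For the upper bound we average over restarts, as in [7, 8]. Let $M'$ be the code $M$ for length $k+1$, normalized to sum to one. On $\mathcal A^{k+1}$, put

$$\xi=\frac1{2m}\sum_\ell p_{\theta_\ell}+\frac12M'.$$

Consider the $k+1$ shifts of a partition of time into blocks of length $k+1$, truncated to $\{1,\dots,N\}$. For each shift, predict every symbol by $\xi$ given the earlier symbols of its block. A block inside one piece costs at most $\log2m$ in redundancy. Each of the at most $m-1$ other blocks costs $O(\log N)$, by (2).

Let $q$ be the law that predicts with the average of these $k+1$ predictions. By concavity of the logarithm,

$$\max_x\rho_q(x)\le\frac{N\log2m}{k+1}+O(\log N). \tag{6}$$

For $t>k$, the prediction is $\frac1{k+1}\sum_{i=0}^k\xi(\,\cdot\mid x_{t-i:t-1})$. Thus $q$ is a time-homogeneous chain of order $k$. Applying (1) in each context shows that $k$-KT satisfies (6) with an extra term $O(d^k\log N)$. This proves the last assertion.

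For general $k$, replace each $\theta_\ell(a)$ by a value proportional to $\lceil N\theta_\ell(a)\rceil$. This lowers no likelihood by more than a factor $e^d$, and it leaves at most $(N+1)^{dm}$ parameter choices. The uniform mixture of the corresponding chains $q$ is a count code satisfying (6) for every source. ∎

Several remarks follow.

- **An example.** For $\theta_1=(\frac14,\frac34)$ and $\theta_2=(\frac34,\frac14)$, symmetry and convexity put the minimum defining $\gamma$ on the line $\alpha=\beta$. Hence
$$\gamma(c)=\min\Big\{1-c\log\tfrac2{\sqrt3},\ 2-c\log\tfrac83\Big\},\qquad c^*\approx2.04.$$
The exponent falls slowly to about $0.83$ at $c\approx1.19$, and then steeply to zero. Reconstructing the pieces from their counts needs $c\ge2/H_2\approx4.26$. The first term, which counts the contexts that a likelihood test assigns to the wrong piece, stays positive until $c\approx6.95$.

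- **The range of orders in [1].** For strictly positive parameters that are not all equal and $k=o(\log n)$, we have $\Phi=n^{1-o(1)}\ge d^k$. Theorem 1 then puts $k$-KT within a factor $O(\log^7n)$ of the best count code. If also $k/\log\log n\to\infty$, its per-symbol redundancy is $e^{-(C+o(1))k}$. Here $C$ is the least Chernoff information [17, Sec. 11.9] between unequal parameters. In particular, the bound $n^{1-\eta}$ asserted within the proof in [1] needs $k$ of order $\log n$. The theorem stated in [1] is unaffected.

- **Mixtures of Markov chains.** Let $\mathcal U$ be a nonempty open set of strictly positive parameters with $h=\inf_{\mathcal U}H_2>0$, where $H_2(\theta)=-\log\sum_a\theta(a)^2$. For the class of sources with parameters in $\mathcal U$, Markov mixtures have the sharp threshold $c=2/h$, in the following sense.

  As $\theta'\to\theta$, the value of $1/c^*$ for this pair tends to $\max_{1\le b\le2}(-\log\|\theta\|_b)=H_2(\theta)/2$. So for $c<2/h$, some source in the class forces redundancy at least a positive power of $n$.

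  For $c>2/h$, all windows are distinct with probability tending to one. Indeed, any $i\ge2$ specified symbols agree with probability at most $e^{-ih/2}$, by Hölder's inequality. A repeated window therefore has probability at most $N^2e^{-kh}+Nke^{-kh/2}$. A point mass on a string with distinct windows is an order-$k$ Markov law. Mixing these point masses with weights proportional to $M$ gives redundancy $O(\log n)$ with probability tending to one.

- **What remains open.** We do not know whether Markov mixtures reach $c^*$ for each individual source, or whether $\overline M_k$ can be computed efficiently. The lower bounds do not cover schemes whose code length depends on the order in which the counts accumulate, such as discounting.

## 4 Auxiliary Results

The first lemma is the classical correspondence with Eulerian trails [9, 10].

**Lemma 1.** *If $\pi$ is admissible, then $x^\pi\in[x]$, and the symbol taken from position $t\ge k$ has window $v_t$ in $x^\pi$. Every $y\in[x]$ arises from the same positive number of admissible permutations.*

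**Proof.** The window claim holds for $t=k$. Suppose it holds for a symbol $t$ that is not last in $x^\pi$. The next symbol comes from position $\pi(t)+1$, and in $x$ it is preceded by $v_{\pi(t)}=v_t$. It therefore ends the same $(k+1)$-gram in both strings. Induction proves the first two claims.

Conversely, let $y\in[x]$. For every $(k+1)$-gram, choose a bijection between its occurrences in $x$ and in $y$. These choices order the positions $k+1,\dots,N$ of $x$, and so define a cycle $\sigma\pi$ starting from $k$. The permutation $\pi$ preserves windows at every position except possibly the last in this order. Being a bijection, it does so there too.

This identifies the admissible permutations giving $y$ with the choices of bijections. Their number is the product of the factorials of the counts. ∎

**Lemma 2.** *In the setting of the proof of Theorem 1(a), a chord system exists with probability $1-O(n^{-2})$.*

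**Proof.** The keys at different sites are independent. A key with word $s$ occurs at some site of the first piece with probability at least $\frac12\min\{1,\nu p_\theta(s)/\Lambda_s\}$, and similarly for the second piece. The expected number of common keys is thus at least

$$\frac{\nu^2}{4n^2}\sum_s\Lambda_s\min\Big\{1,\frac{np_\theta(s)}{\Lambda_s}\Big\}\min\Big\{1,\frac{np_{\theta'}(s)}{\Lambda_s}\Big\}.$$

Let $a\le b$ be the numbers $np_\theta(s)$ and $np_{\theta'}(s)$ in increasing order. The summand equals $\min(a,ab)$ if $a\le1$, and it is at least $a/2$ otherwise. So the mean is at least $\nu^2\Phi/(8n^2)\ge2S$.

Occupancy counts of independently thrown balls are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables, and it implies the Chernoff bounds [18]. It therefore holds for the indicators that the keys are common. There are at least $S$ common keys except with probability $e^{-S/4}$.

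Condition on this event. Take the first $S$ common keys in a fixed order. For each, choose uniformly one site carrying it in each piece. The construction is invariant under permuting the sites of either piece. Hence the two lists of chosen sites are independent and uniform among lists of $S$ distinct sites.

The probability that some pair of cells receives at least $\mu$ chords is at most

$$w^2\binom S\mu\Big(\frac2w\Big)^{2\mu}\le\frac{n^2}{\mu!}\Big(\frac{4S}{w^2}\Big)^\mu=O(n^{-2}).\quad ∎$$

**Lemma 3.** *A chord system has at least $(S/(9\mu w))^w$ good subsets of size $w$.*

**Proof.** We first show that every set $B$ of $9\mu w$ chords in the system contains a good subset of size $w$. The empty set is good. Suppose that $J\subset B$ is good and $|J|\le w-2$.

Call two chords *interlaced* if their ends alternate around the cycle $\sigma\pi_J$. If $B\setminus J$ contains two interlaced chords, adding both keeps $J$ good: the first splits the cycle, and the second merges the two parts.

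Suppose there is no such pair. Cut $\{k,\dots,N\}$ after each end of a chord in $J$, and after the last site of each cell. This gives at most $2|J|+2w+1\le4w$ intervals. Each is a contiguous arc of $\sigma\pi_J$ and contains sites from at most one cell.

Form a simple graph on these arcs by joining two arcs when a chord of $B\setminus J$ connects them. No two edges cross in the cyclic order, so the graph is outerplanar and has at most $8w$ edges. Each edge represents at most $\mu$ chords. Hence $|B\setminus J|\le8\mu w$, which contradicts $|B|=9\mu w$. We can therefore add pairs until $|J|=w$.

Now count the pairs $J\subset B$ with $J$ good of size $w$. The number of such $J$ is at least

$$\binom S{9\mu w}\Big/\binom{S-w}{9\mu w-w}=\binom Sw\Big/\binom{9\mu w}w\ge\Big(\frac S{9\mu w}\Big)^w.\quad ∎$$

**Lemma 4.** *Let $x\in\mathcal A^N$, and let $\vartheta$ be a parameter path with $r$ changes. Let $Z\subset\{k,\dots,N\}$ be such that $v_t=v_{t'}$ implies $\vartheta_t=\vartheta_{t'}$ for $t,t'\notin Z$. Then, for a constant $C_d$ depending only on $d$,*

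$$\log\frac{p_\vartheta(x)}{\overline M_k(x)}\le C_d(|Z|+r+1)\log N,\qquad\log\frac{p_\vartheta(x)}{P_{k\text{-}KT}(x)}\le C_d(|Z|+r+d^k)\log N.$$

**Proof.** Add to $Z$ the times $k$ and $N$, and all changes at times $t\ge k$. Call the result $Z^+$, and let $z\le|Z|+r+2$ be its size. Let $\mathcal T$ be the set of admissible permutations, and let $\mathcal T_0$ consist of those fixing $Z^+$ pointwise.

Take $\pi\in\mathcal T$. For each $t\in Z^+$ in turn, if $t$ is not fixed, multiply $\pi$ on the right by $(t\ \ \pi^{-1}(t))$. The result preserves windows and fixes $Z^+$, and $\sigma\pi$ now has at most $z+1$ cycles.

If there is more than one cycle, then some $t$ and $\pi(t)$ lie in different cycles. Otherwise each cycle would be invariant under both $\pi$ and $\sigma\pi$, and hence under $\sigma$. Neither of these two points is in $Z^+$. Multiplying on the right by $(t\ \ \pi(t))$ merges their cycles, preserves windows and keeps $Z^+$ fixed.

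At most $2z$ transpositions thus take any element of $\mathcal T$ into $\mathcal T_0$. It follows that $|\mathcal T|\le N^{4z}|\mathcal T_0|$.

For $\pi\in\mathcal T_0$, rearrange the parameters together with the symbols. Position $N$ remains last. Any other position $t\in Z^+$ is still followed by $t+1$. A position $t\ge k$ outside $Z^+$ is followed by $\pi(t)+1$, and $\vartheta_t=\vartheta_{\pi(t)}=\vartheta_{\pi(t)+1}$ because $\pi(t)\notin Z^+$.

The rearranged path therefore has $r$ changes and gives $x^\pi$ the likelihood $p_\vartheta(x)$. By Lemma 1,

$$\overline M_k(x)=\frac1{|\mathcal T|}\sum_{\pi\in\mathcal T}M(x^\pi)\ge N^{-4z}\min_{\pi\in\mathcal T_0}M(x^\pi),$$

and (2) proves the first inequality.

For the second, define an order-$k$ transition table. If $s=v_t$ for some $t\notin Z^+$, give the letter $a$ probability $(1-1/N)\vartheta_t(a)+1/(dN)$ after $s$. In all other contexts use the uniform law.

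Relative to $p_\vartheta$, this table loses at most $\log(dN)$ after each time in $Z^+$, and at most $-\log(1-1/N)$ after every other time. Apply (1) in each context, and add $k\log d$ for the initial symbols. ∎

**Lemma 5.** *For two pieces with different parameters, let $c_s$ and $c'_s$ count the inner occurrences of $s\in\mathcal A^k$, and put $V=\sum_s\min(c_s,c'_s)$. Then $\mathbb EV\le\Phi$, and*

$$\mathbb P\big[V\ge4k\lceil e^2\Phi+3\log n\rceil\big]\le n^{-3}.$$

**Proof.** The first claim follows from independence and the inequality $\min(c_s,c'_s)\le c_sc'_s$.

For the second we use the disjointness argument of [19]. For each $s$, choose a smallest of the three terms in (3) for this pair of pieces. According to that choice, a *witness* is the event that $s$ occurs at a specified inner time of the first piece, of the second piece, or of each. The probabilities of all witnesses sum to at most $\Phi$.

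By pairing occurrences, we find $V$ witnesses that occur and use distinct times. Each has a window overlapping those of at most $4k-4$ others. So at least $V/(4k)$ of them involve pairwise disjoint sets of positions.

Witnesses on disjoint positions are independent. The probability that some $j$ such witnesses all occur is therefore at most $\Phi^j/j!\le(e\Phi/j)^j$. Take $j=\lceil e^2\Phi+3\log n\rceil$. ∎

**Lemma 6.** *Under the assumptions of Theorem 2, $\Phi=n^{\gamma(c)+o(1)}$. Moreover, with $A_\ell(\tau)=1-cL_{\theta_\ell}(\tau)$ and $H$ denoting entropy,*

$$\gamma(c)=\max_{\theta_\ell\ne\theta_{\ell'}}\max_{\tau\in\Delta_d}\Big[cH(\tau)+\min\big\{A_\ell(\tau),\ A_{\ell'}(\tau),\ A_\ell(\tau)+A_{\ell'}(\tau)\big\}\Big]. \tag{7}$$

**Proof.** There are at most $(k+1)^d$ types of words of length $k$. Each such type $\tau$ contains $n^{cH(\tau)+o(1)}$ words, and each of these has $np_{\theta_\ell}(s)=n^{A_\ell(\tau)+o(1)}$, uniformly in $\tau$.

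If $c>0$, the types become dense in $\Delta_d$. If $c=0$, the bracket in (7) equals one for every $\tau$. In either case, $\log\Phi/\log n$ converges to the right side of (7).

The minimum in (7) equals $\min_{(\alpha,\beta)\in T}(\alpha A_\ell+\beta A_{\ell'})$. The function $cH+\alpha A_\ell+\beta A_{\ell'}$ is concave in $\tau$ and affine in $(\alpha,\beta)$, so the minimax theorem lets us exchange the maximum and minimum. Finally,

$$\max_\tau\big[H(\tau)-\alpha L_{\theta_\ell}(\tau)-\beta L_{\theta_{\ell'}}(\tau)\big]=-\psi_{\ell,\ell'}(\alpha,\beta),$$

which gives the expression in (4). ∎
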